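# Limits of the exact solution of the Degree-Constrained Minimum Spanning Hierarchy problem in sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Degree-Constrained Minimum Spanning Hierarchy (DCMSH) problem, a connected edge-weighted graph on $n$ vertices must be covered at minimum cost by a homomorphic image of a tree of maximum degree at most $B$. The Integer Linear Program (ILP) of Merabet, Molnár and Durand relies on a bound on the number of times an optimal solution repeats a vertex or an edge. For $B\ge3$, their bound is linear in $n$. We fix $B\ge 3$ and a bound $\Delta>B$ on the degrees of the input graph, and set $\gamma=1-\log(B-1)/\log(\Delta-1)$. We prove that the worst-case number of repetitions is $\Theta(n^\gamma)$.

The same exponent governs the running time. With polynomially bounded integer costs and a tree decomposition of width $w$, the problem is solvable in time $2^{O(w\log w)}n^{\gamma w+O(1)}$, and $\gamma$ cannot be lowered under the Strong Exponential Time Hypothesis (SETH). On these bounded-degree graphs, the problem is W[1]-hard for treewidth but fixed-parameter tractable for pathwidth $p$. The dependence $2^{O(p^2)}$ is optimal under the Exponential Time Hypothesis (ETH). Unconditionally, exact linear programming formulations need $n^{\Omega(w)}$ inequalities in the worst case.

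*Keywords:* Spanning Hierarchy, DCMSH, Integer Linear Programming, Treewidth, Pathwidth, Lower Bounds.

## 1. Introduction

In an optical network, a node can split an incoming signal into a limited number of copies, but the signal may come back to the node and be split again. A broadcast route is then a tree of bounded degree mapped into the network, possibly with repeated nodes and links. Such a structure is called a *hierarchy* [1], and the DCMSH problem asks for a cheapest one that reaches every node.

Merabet, Molnár and Durand [2] solve this problem by an ILP in which every arc is copied $\beta$ times, where $\beta$ bounds the repetitions in an optimal solution. They take $\beta=2$ for the degree bound $B=2$, and $\beta$ linear in the number $n$ of vertices for $B\ge3$. Their target instances are sparse networks. This raises two questions: how small can $\beta$ be on sparse graphs, and do the repetitions make hierarchies harder to compute than trees?

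We answer both. Throughout the paper, $B\ge3$ is fixed and the input graph has maximum degree at most $\Delta$, where $\Delta$ is a fixed integer greater than $B$, or $\Delta=\infty$. (If $\Delta\le B$, a minimum spanning tree is optimal.) We put

$$b=B-1,\qquad \gamma=1-\frac{\log(B-1)}{\log(\Delta-1)},$$

with $\gamma=1$ when $\Delta=\infty$. In the smallest case, $B=3$ and $\Delta=4$, we have $\gamma=1-\log_32\approx0.369$. Our results are the following.

1. An optimal hierarchy repeats each vertex and edge $O(n^\gamma)$ times, and $\Omega(n^\gamma)$ repetitions can be necessary even when the input graph is a tree (Theorems 4.2 and 6.1).
2. For polynomially bounded integer costs and treewidth $w$, the problem is solvable in time $2^{O(w\log w)}n^{\gamma w+O(1)}$. It is W[1]-hard for $w$, and under SETH the constant $\gamma$ is optimal (Theorems 6.2, 6.3 and 6.5).
3. For finite $\Delta$ and pathwidth $p$, it is solvable in time $2^{O(p^2)}$ times a polynomial. Under ETH, the exponent cannot be $o(p^2)$ (Theorems 6.2 and 6.6).
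4. Whatever valid inequalities and auxiliary variables are used, an exact linear programming formulation needs $n^{\Omega(w)}$ inequalities on some graphs of treewidth $w$ (Theorem 6.7).

Section 2 reviews related results and Section 3 fixes the model. Upper bounds on repetitions are proved in Section 4. Section 5 constructs the hard instances, Section 6 draws the consequences for exact methods, and Section 7 lists open questions.

## 2. Previous works

The closest work is [2]. It proves that DCMSH is NP-hard for every $B\ge2$. It bounds the occurrences of an edge in an optimal solution by $2$ when $B=2$, and those of a vertex by $(n-2)/(B-2)$ when $B\ge3$. Exact methods were later studied for non-uniform degree bounds [3] and for a Steiner version [4]. A $B/(B-1)$-approximation is given in [5]. Singh and Zenklusen [6] study hierarchies under the name of $k$-trails and recognize them in polynomial time. We know of no earlier result on DCMSH parameterized by treewidth or pathwidth.

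For degree-constrained spanning *trees*, these parameters are well understood. With polynomially bounded costs, Bojikian et al. [7] give a randomized algorithm with running time $(2B+2)^wn^{O(1)}$, which is nearly optimal under SETH. For fixed $B$ and $w$, the corresponding polytope has a formulation of linear size, by a theorem of Kolman, Koutecký and Tiwary [8]. Our lower bounds thus separate hierarchies from trees.

Belmonte et al. [9] showed that Grundy colouring is W[1]-hard for treewidth and fixed-parameter tractable for pathwidth, the first natural problem known to behave in this way. We follow their pattern: pendant trees of large pathwidth force large values, while small pathwidth keeps all values small. Recursively built trees also appear in the proof that cutwidth is W[1]-hard for treewidth plus maximum degree [10].

Our reduction passes through integral flows with multipliers, whose hardness goes back to Sahni [11]. Related all-or-nothing flows are hard for pathwidth [12]. Splitting a Subset Sum equation into a few equations with carries is an idea used by Jansen and Rohwedder [13]. The new step is to make optimal hierarchies simulate such flows, with one fixed degree bound and with gadgets of optimal order of size.

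## 3. Problem formulation

### 3.1. Hierarchies

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices and positive edge costs $C$. Constants hidden in asymptotic notation may depend on $B$ and $\Delta$.

**Definition 3.1.** *A $B$-hierarchy of $G$ is a tree $Q$ of maximum degree at most $B$, together with a map from its vertices onto $V$ that sends edges to edges. The preimages of a vertex $v$ or an edge $e$ are its occurrences, and their numbers are denoted by $\theta(v)$ and $\theta(e)$. The DCMSH problem asks for a $B$-hierarchy minimizing $\sum_e\theta(e)C(e)$.*

### 3.2. Description by arc multiplicities

Fix $s\in V$ and root $Q$ at an occurrence of $s$. For adjacent $u,v$, let $z(u,v)$ count the occurrences of $v$ whose parent is an occurrence of $u$. Write

$$\mathrm{in}_z(v)=\sum_uz(u,v),\qquad \mathrm{out}_z(v)=\sum_uz(v,u).$$

Then $\theta(v)=\mathrm{in}_z(v)+[v=s]$, where $[v=s]$ is $1$ if $v=s$ and $0$ otherwise. The cost is $C(z)=\sum_{(u,v)} z(u,v)C(uv)$.

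A nonnegative integer vector $z$ is *admissible* if every vertex can be reached from $s$ along arcs with $z>0$, and

$$\mathrm{out}_z(v)\le b\cdot\mathrm{in}_z(v)+B\,[v=s]\qquad\text{for all }v\in V.\tag{1}$$

These are the degree constraints of the ILP in [2]. We include a proof that they describe hierarchies exactly.

**Lemma 3.2.** *The vectors of rooted $B$-hierarchies are exactly the admissible vectors. A hierarchy can be recovered from $z$ in time polynomial in $n$ and the sum of the entries of $z$.*

*Proof.* The conditions are necessary, because the root has at most $B$ children and every other occurrence has at most $b$.

Conversely, let $z$ be admissible. We grow a tree from a single occurrence of $s$, and denote by $z'\ge0$ the part of $z$ not yet used. Suppose $z'\neq0$. If an arc with $z'>0$ starts at a vertex having an occurrence of degree less than $B$, we attach it there.

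Otherwise, consider any $u$ with $\mathrm{out}_{z'}(u)>0$. All its occurrences, if any, have degree $B$, so $z-z'$ satisfies (1) at $u$ with equality. Subtracting gives $\mathrm{in}_{z'}(u)>0$.

In the digraph formed by the arcs with $z'>0$, take a strong component entered by no arc. By the preceding observation it is not a single vertex, so each of its vertices lies on a directed cycle of unused arcs. By reachability, the component contains $s$ or is entered by an arc already used. Hence one of its vertices $v$ has an occurrence $v^1$. This occurrence has degree $B$, so it has a child. Replace the edge to this child by a path that goes from $v^1$ around such a cycle to a new occurrence of $v$, and then to the child.

In both cases the degree bound is preserved and $z'$ decreases. When $z'=0$, every vertex has an occurrence. $\square$

## 4. Properties of optimal hierarchies

We bound the occurrences of a vertex by the growth of the graph around it. Put

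$$\Lambda_G(v)=\sum_{u\in V}b^{-\mathrm{dist}(u,v)},$$

where distances count edges and ignore costs.

**Proposition 4.1.** *In every optimal $B$-hierarchy, $\theta(v)\le\frac{b^2}{b^2-1}\Lambda_G(v)$ for all $v\in V$.*

*Proof.* Let $z$ be the vector of the hierarchy. We first show, as a directed variant of [2, Proposition 4.2], that

$$\theta(u)\le1+\mathrm{out}_z(u)/b\qquad\text{for all }u\in V.\tag{2}$$

This is clear if $\theta(u)=1$. Otherwise, fix a spanning arborescence rooted at $s$ in the support of $z$. One unit of $z$ entering $u$ can be removed while keeping this arborescence. The resulting vector is cheaper, so it violates (1), and it can do so only at $u$. Thus

$$\mathrm{out}_z(u)>b(\mathrm{in}_z(u)-1)+B[u=s]\ge b(\theta(u)-1),$$

which proves (2).

Let $\lambda(u)=b^{-\mathrm{dist}(u,v)}$. Every arc $(u,u')$ satisfies $\lambda(u)/b\le\lambda(u')$, and $\lambda(u)/b=b^{-2}$ if $u'=v$. Multiplying (2) by $\lambda(u)$ and summing gives

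$$\sum_u\lambda(u)\theta(u)\le\Lambda_G(v)+\sum_{u'\ne v}\lambda(u')\theta(u')+b^{-2}\theta(v).$$

After cancellation, $(1-b^{-2})\theta(v)\le\Lambda_G(v)$. $\square$

**Theorem 4.2.** *Let $G$ have maximum degree at most $\Delta$. In every optimal $B$-hierarchy, every vertex $v$ satisfies:*

1. *$\theta(v)\le\frac{B-1}{B(B-2)}\,n+1$;*
2. *$\theta(v)=O(n^\gamma)$;*
3. *$\theta(v)\le\frac43(3\Delta)^p$, if $\Delta$ is finite and $G$ has pathwidth at most $p$.*

*Every edge $uv$ satisfies $\theta(uv)\le\theta(u)+\theta(v)$.*

*Proof.* Item 1 follows from $\Lambda_G(v)\le1+(n-1)/b$ and $b^2-1=B(B-2)$. It implies item 2 for $\Delta=\infty$.

For finite $\Delta$, put $D=\Delta-1>b$ and $R=\lceil\log_Dn\rceil$. At most $\Delta D^{i-1}$ vertices are at distance $i\ge 1$ from $v$, so

$$\Lambda_G(v)\le1+\sum_{i=1}^R\Delta D^{i-1}b^{-i}+nb^{-R}=O\big((D/b)^R\big)=O(n^\gamma).$$

For item 3, replace $G$ by a breadth-first search tree from $v$. This preserves $\Lambda_G(v)$ and does not increase the pathwidth. Let $L_p$ be the supremum of $\Lambda_T(v)$ over all trees $T$ of pathwidth at most $p$ and maximum degree at most $\Delta$, and all their vertices $v$. Clearly $L_0=1$.

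For $p\ge1$, take a path $P$ of $T$ joining a vertex of the first bag of a path decomposition to a vertex of the last. It meets every bag, so the components of $T-P$ have pathwidth at most $p-1$. The component containing $v$, if there is one, contributes at most $L_{p-1}$ to $\Lambda_T(v)$. Any other component is attached at some $u\in P$ and contributes at most $b^{-\mathrm{dist}(u,v)-1}L_{p-1}$. Since $\sum_{u\in P}b^{-\mathrm{dist}(u,v)}\le3$ and $\Delta\ge4$,

$$L_p\le L_{p-1}+3\,(1+\Delta L_{p-1}/2)\le3\Delta L_{p-1}.$$

This proves item 3. Finally, $\theta(uv)=z(u,v)+z(v,u)\le\theta(v)+\theta(u)$. $\square$

**Remark 4.3.** Item 1 improves the coefficient $1/(B-2)$ of [2] and is sharp up to an additive constant. Take a star with centre $s$, one edge $su$ of cost $1$, and all other edges very expensive. An optimal hierarchy uses each expensive edge only once, since these edges can all be hung on a path alternating between $s$ and $u$. Then (1) gives

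$$z(u,s)\le b\,z(s,u),\qquad n-2+z(s,u)\le b\,z(u,s)+B.$$

Hence $\theta(s)\ge\frac{B-1}{B(B-2)}(n-2-B)$.

## 5. Construction of hard instances

The construction has three steps. We first build a small tree that forces a prescribed number of occurrences of one edge. We then choose costs that turn the inequalities (1) into equations. Finally, we use these equations to encode a system in 0/1 variables.

### 5.1. First step: trees that force a demand

For each integer $d\ge1$, we define a rooted tree $T_d$ whose vertices carry labels $\mu$. Its root has label $d$. The tree $T_1$ is a single vertex. For $d\ge2$, write $b(d-1)+1$ as a sum of $\min\{b(d-1)+1,\Delta-1\}$ positive integers that are as equal as possible. For each part $d'$, attach a copy of $T_{d'}$ below the root.

**Lemma 5.1.** *The tree $T_d$ is finite, has at least $d$ leaves and has $O(d^{1/\gamma})$ vertices. Its height is at most $1$ if $\Delta=\infty$, and at most $1+\log_{D/b}d$ otherwise, where $D=\Delta-1$.*

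*Proof.* For $\Delta=\infty$ the tree is a star and the claims are clear. Otherwise each part satisfies $d'\le\lceil(b(d-1)+1)/D\rceil$, and so $d'-1\le(b/D)(d-1)$. This gives finiteness and the bound on the height. The number of vertices is therefore $O(D^{\log_{D/b}d})=O(d^{1/\gamma})$. The bound on the leaves follows by induction from $b(d-1)+1\ge d$. $\square$

Suppose that a copy of $T_d$, not containing $s$, is joined to the rest of $G$ by a single edge at its root. For a vertex $v$ of this copy, let $c(v)$ be the cost of the edge above $v$. Let $z^{\downarrow}(v)$ and $z^{\uparrow}(v)$ be the values of $z$ on this edge, towards $v$ and away from $v$ respectively. Let $T(v)$ be the subtree rooted at $v$. Define the deviation and the excess cost by

$$\delta(v)=|z^{\downarrow}(v)-\mu(v)|+z^{\uparrow}(v),\qquad X(v)=\sum_{u\in T(v)}c(u)\big(z^{\downarrow}(u)+z^{\uparrow}(u)-\mu(u)\big).$$

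**Lemma 5.2.** *Suppose that $c(u)=3c(v)$ whenever $u$ is a child of $v$. Then, for every admissible $z$ and every vertex $v$ of the copy,*

$$X(v)\ge c(v)\sum_{u\in T(v)}\delta(u).$$

*Proof.* We use induction from the leaves. A leaf has $\mu(v)=1\le z^{\downarrow}(v)$, so $X(v)=c(v)\delta(v)$.

Let $v$ be internal, with set of children $U$. By (1),

$$b\,z^{\downarrow}(v)\ge\sum_{u\in U}\big(z^{\downarrow}(u)-b\,z^{\uparrow}(u)\big)\ge b(\mu(v)-1)+1-b\sum_{u\in U}\delta(u).$$

By integrality, $\mu(v)-z^{\downarrow}(v)\le\sum_{u\in U}\delta(u)$. Therefore

$$\begin{aligned}X(v)&=c(v)\delta(v)-2c(v)\max\{0,\mu(v)-z^{\downarrow}(v)\}+\sum_{u\in U}X(u)\\&\ge c(v)\Big(\delta(v)-2\sum_{u\in U}\delta(u)+3\sum_{u\in T(v)\setminus\{v\}}\delta(u)\Big)\\&\ge c(v)\sum_{u\in T(v)}\delta(u).\qquad\square\end{aligned}$$

### 5.2. Second step: costs that force equality

**Definition 5.3.** *A network is a simple acyclic digraph $N$ with a unique source $s$ and an integer demand $d(v)\ge0$ at each vertex. A schedule is a nonnegative integer vector $y$ on its arcs such that $\mathrm{in}_y(v)\ge1$ for all $v\ne s$, and*

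$$\mathrm{out}_y(v)+d(v)=b\cdot\mathrm{in}_y(v)+B\,[v=s]\qquad\text{for all }v.\tag{3}$$

Let $N$ have $\nu$ vertices, and let $\pi$ number them $1,\dots,\nu$ in topological order. We build a weighted graph $G(N)$ as follows.

- Each arc $(u,v)$ of $N$ becomes an edge of cost $b\pi(v)-\pi(u)>0$.
- Each vertex $v$ with $d(v)>0$ is joined, by an edge of cost $B\nu$, to the root $\hat v$ of its own copy of $T_{d(v)}$. The costs triple from each level of this copy to the next.

If $G(N)$ has $n$ vertices, then Lemma 5.1 shows that all demands are at most $n$ and that all costs are integers at most $3Bn^{1+1/\gamma}$. Put

$$K=\sum_{v\in N}\pi(v)d(v)-B\pi(s)+\sum_{u\notin N}c(u)\mu(u).$$

**Proposition 5.4.** *Every admissible vector $z$ of $G(N)$ has $C(z)\ge K$. Equality holds if and only if $z$ is a schedule on the arcs of $N$, satisfies $z^{\downarrow}=\mu$ in the attached trees, and is zero on all other arcs.*

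*Proof.* For adjacent vertices $u,v$ of $N$, define the reduced cost

$$\rho(u,v)=C(uv)+\pi(u)-b\pi(v).$$

It is $0$ if $(u,v)$ is an arc of $N$. It is $B(\pi(u)-\pi(v))>0$ if $(v,u)$ is an arc of $N$.

Let $\sigma(v)\ge0$ be the slack of (1) at $v$. Substituting $C(uv)=\rho(u,v)+b\pi(v)-\pi(u)$ and collecting terms at each vertex gives

$$\begin{aligned}C(z)-K={}&\sum_{(u,v)}\rho(u,v)z(u,v)+\sum_{v\in N}\pi(v)\sigma(v)\\&+\sum_{v:\,d(v)>0}\Big[X(\hat v)+\pi(v)\big(z^{\downarrow}(\hat v)-d(v)-b\,z^{\uparrow}(\hat v)\big)\Big].\end{aligned}$$

By Lemma 5.2, each bracket is at least

$$B\nu\sum_{u\in T(\hat v)}\delta(u)-b\nu\,\delta(\hat v)\ \ge\ \nu\sum_{u\in T(\hat v)}\delta(u).$$

Hence $C(z)\ge K$. Equality forces $z$ to vanish on the reversed arcs of $N$, and forces all $\delta(u)$ and all $\sigma(v)$ with $v\in N$ to vanish. Then (3) holds. By reachability, each $v\neq s$ in $N$ is entered along an arc of $N$, so $z$ restricts to a schedule.

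Conversely, extend a schedule as in the statement. Condition (1) holds on $N$ by (3), and in the trees because $b(\mu-1)+1\le b\mu$. Every vertex of $N$ other than $s$ is entered from an earlier one, so all vertices are reachable. Thus $z$ is admissible, and the identity above gives $C(z)=K$. $\square$

### 5.3. Third step: encoding a system of equations

A *$(k,m,W)$-system* has the form

$$Ax=t,\qquad \sum_{i=1}^mx_i=\kappa,\qquad x\in\{0,1\}^m.$$

Here $A=(a_{ji})$ has $k\ge1$ rows and $m\ge2$ columns, and $1\le\kappa\le m$. The entries of $A$ and $t$ are integers between $0$ and $W$, where $W\ge1$.

**Theorem 5.5.** *From a $(k,m,W)$-system one can construct, in time polynomial in $k$, $m$ and $W$, a weighted graph $G$, an integer $K$ and edges $e_1,\dots,e_m$ with the following properties.*

1. *Every $B$-hierarchy costs at least $K$. The vectors $(\theta(e_i)-1)_{i\le m}$ of the hierarchies of cost $K$ are exactly the solutions of the system.*
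2. *$G$ has maximum degree at most $\Delta$ and $n=O(km\,(kmW)^{1/\gamma})$ vertices. Its costs are positive integers at most $3Bn^{1+1/\gamma}$.*
3. *$G$ comes with a tree decomposition of width at most $k+8$ and a path decomposition of width $k+O(\log(kmW))$. If $\Delta=\infty$, the latter has width at most $k+10$.*

*Proof.* Let $M$ be the least power of $b$ with $M\ge kW$. Add a row $k+1$ by setting

$$a_{k+1,i}=M-\sum_{j\le k}a_{ji},\qquad t_{k+1}=\kappa M-\sum_{j\le k}t_j.$$

These numbers are nonnegative, and the new equation follows from the others. Every column now sums to $M$.

*A flow problem.* We define a digraph $F$ whose arcs $f$ have capacities $u_f$ and gains $g_f$. For $1\le i\le m$, it has row vertices $r_{0,i},\dots,r_{k+1,i}$ and column vertices $q_{1,i},\dots,q_{k+1,i}$. Its arcs are as follows.

| Arc | Range | Capacity | Gain |
|---|---|---|---|
| $(r_{j,i},r_{j,i+1})$ | $0\le j\le k+1$, $i<m$ | $mM$ | $1$ |
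| $(r_{0,i},q_{1,i})$ | all $i$ | $1$ | $M$ |
| $(q_{j,i},q_{j+1,i})$ | $1\le j\le k$, all $i$ | $M$ | $1$ |
| $(q_{j,i},r_{j,i})$ | $1\le j\le k+1$, all $i$ | $a_{ji}$ | $1$ |

Each vertex meets between one and three arcs. Set $\tau(r_{0,1})=-\kappa$, set $\tau(r_{j,m})=t_j$ for $j\ge1$, and set $\tau=0$ elsewhere. A *flow* is an integer vector $\varphi$ with $0\le\varphi_f\le u_f$ and

$$\sum_{f\text{ into }v}g_f\varphi_f-\sum_{f\text{ out of }v}\varphi_f=\tau(v)\qquad\text{for all }v.\tag{4}$$

Given a flow, let $x_i\in\{0,1\}$ be its value on $(r_{0,i},q_{1,i})$. Summing (4) over row $0$ gives $\sum_ix_i=\kappa$. Summing over the column vertices with index $i$ shows that the arcs $(q_{j,i},r_{j,i})$ carry $Mx_i$ in total. Their capacities add up to $M$, so each carries exactly $a_{ji}x_i$. Summing over row $j\ge1$ now gives $\sum_ia_{ji}x_i=t_j$.

Conversely, every solution $x$ extends to a flow. The remaining arcs carry partial sums along the rows and columns, and these respect the capacities.

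*The digraph $F$ has pathwidth at most $k+3$.* Keep the $k+2$ vertices $r_{0,i},\dots,r_{k+1,i}$ in the bag while sweeping through $q_{1,i},\dots,q_{k+1,i}$, two at a time. Then advance the rows one by one to index $i+1$. By repeating bags, give each arc its own bag containing both its ends. Number the arcs $f_1,\dots,f_J$ in the order of their bags.

*The network.* Let $\ell$ be the least integer with $b^\ell\ge mM+2$. The network $N$ contains the vertices of $F$, but not its arcs, and a directed path $s=s_1,s_2,\dots,s_J$. For each arc $f=f_i$, it also contains a vertex $o_f$ and three directed paths with new internal vertices:

- a path of $\ell$ arcs from $s_i$ to $o_f$;
- a path of $2$ arcs from $o_f$ to the tail of $f$;
- a path of $2+\log_bg_f$ arcs from $o_f$ to the head of $f$.

The internal vertices of these three paths have demand $0$. The other demands are

$$d(s_1)=B-2,\qquad d(s_i)=b-2\ \ (1<i<J),\qquad d(s_J)=b-1,$$

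$$d(o_f)=b^\ell-u_f-2,\qquad d(v)=b^2\Big(\tau(v)+\sum_{f\text{ into }v}g_f+\sum_{f\text{ out of }v}(1+u_f)\Big)\ \ (v\in F).$$

All are nonnegative. For $r_{0,1}$, this uses $mM\ge\kappa$. The digraph $N$ is acyclic and $s$ is its only source.

*Schedules correspond to flows.* Consider a schedule. By (3), two units leave $s_1$. Each of its two successors has no other predecessor and must be entered, so each receives one unit. By induction, every arc leaving any $s_i$ carries one unit.

At an internal vertex of one of the three paths, (3) multiplies the value by $b$. Thus $o_f$ receives $b^{\ell-1}$ units and sends out $u_f+2$. Both its successors must be entered. It therefore sends $1+\varphi_f$ towards the head of $f$ and $1+u_f-\varphi_f$ towards the tail, for some integer $0\le\varphi_f\le u_f$.

The head receives $b\,g_f(1+\varphi_f)$ and the tail receives $b(1+u_f-\varphi_f)$. The vertices of $F$ have no outgoing arcs in $N$. By the choice of their demands, equation (3) at these vertices is exactly (4). Conversely, every flow defines a schedule by these formulas, since all the values are positive.

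Take $G=G(N)$. For $f=(r_{0,i},q_{1,i})$, let $e_i$ be the first edge of the path from $o_f$ to the head of $f$. Item 1 follows from Lemma 3.2 and Proposition 5.4.

*Size and degrees.* Each vertex of $N$ meets at most three arcs and one edge to an attached tree. Since $\Delta\ge4$, the graph $G$ has maximum degree at most $\Delta$. The network has $O(km\log(mM))$ vertices. It has $O(km)$ positive demands, each of size $O(mM)$. Item 2 follows from Lemma 5.1 and $M\le bkW$.

*Widths.* Start from the path decomposition of $F$. Add $s_i$ to all bags from that of $f_i$ to that of $f_{i+1}$, and add $s_J$ to that of $f_J$. This adds at most two vertices to each bag. Next, replace the bag of each arc $f$ by a sequence of copies. Each copy also holds $o_f$ and two consecutive vertices of one of its three paths, so that these paths are swept in turn. We obtain a path decomposition of $N$ of width at most $k+8$.

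Attaching trees does not raise the treewidth above $k+8$. For a path decomposition of $G$, treat the attached trees one after another. For the tree at $v$, repeat an original bag containing $v$ and add the root-to-leaf paths of the tree, one per copy, in depth-first order. The width grows by at most one plus the largest height of a tree. Lemma 5.1 gives item 3. $\square$

## 6. Exact solution of the DCMSH problem

All graphs in this section have maximum degree at most $\Delta$. A decomposition of the stated width is assumed to be part of the input.

### 6.1. The number of arc copies

**Theorem 6.1.** *For every large $n$, there is a weighted tree with at most $n$ vertices and an edge that occurs $\Omega(n^\gamma)$ times in every optimal $B$-hierarchy. For every large $p$, there is a weighted tree of pathwidth at most $p$ with an edge that occurs $2^{\Omega(p)}$ times in every optimal $B$-hierarchy.*

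*Proof.* Let $N$ be a directed path with $\ell\ge1$ arcs. Give its source demand $B-1$, its last vertex demand $b^\ell$, and its other vertices demand $0$. The values $1,b,\dots,b^{\ell-1}$ form a schedule. By Proposition 5.4, every optimal hierarchy of the tree $G(N)$ uses the edge from the last vertex to its attached tree exactly $b^\ell$ times.

The tree $G(N)$ has $O(b^{\ell/\gamma})$ vertices. Its height, and hence its pathwidth, is $O(\ell)$. Take $\ell$ as large as the bound $n$ or $p$ allows. $\square$

Together with Theorem 4.2, this shows that the smallest valid number $\beta$ of arc copies in the model of [2] is $\Theta(n^\gamma)$ on this class of graphs.

### 6.2. Algorithms

**Theorem 6.2.**

1. *If the costs are integers bounded by a fixed polynomial in $n$, then DCMSH is solvable in time $2^{O(w\log w)}n^{\gamma w+O(1)}$ on a tree decomposition of width $w$.*
2. *If $\Delta$ is finite, then DCMSH with arbitrary positive rational costs is solvable in time $2^{O(p^2)}$ times a polynomial in the input size, on a path decomposition of width $p$.*

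*Proof.* Let $\beta$ be a bound on $\theta(v)$ given by Theorem 4.2. We search for a cheapest vector $z\le\beta$ satisfying (1), together with a marked spanning arborescence rooted at $s$ in its support. Lemma 3.2 then yields an optimal hierarchy.

We use dynamic programming on a nice decomposition of width $w$ in which each edge is introduced once. A state records, for the edges processed so far:

- the partition of the bag induced by the components of the marked forest;
- the set of bag vertices already entered by a marked arc;
- the balance $b\cdot\mathrm{in}_z(v)-\mathrm{out}_z(v)$ of each bag vertex.

All partial balances of an optimal solution lie in $[-B\beta,B\beta]$, so other states are discarded. There remain $2^{O(w\log w)}(2B\beta+1)^{w+1}$ states, and we store the least cost for each.

When an edge is introduced, we try all values on its two arcs, and mark at most one arc of positive value. We reject marked cycles, marked arcs entering $s$, and two marked arcs entering the same vertex. When $v$ is forgotten, we check (1) and, if $v\ne s$, that a marked arc enters $v$. The marked edges finally form a forest with $n-1$ edges, in which each $v\neq s$ is entered once. They are therefore a spanning arborescence rooted at $s$.

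A path decomposition needs no other nontrivial operation. Taking $w=p$ and $\beta=2^{O(p)}$ proves item 2.

At a join node, we enumerate the first two components of both states. These determine whether the marked forests are compatible and how they combine. Balances and costs add. Encode each of the two remaining tables as a polynomial in $w+2$ variables, with one monomial per entry, whose exponents are the shifted balances and the cost. Under the assumption of item 1, all partial costs are $n^{O(1)}$. The fast Fourier transform therefore computes the product in time $(4B\beta+1)^{w+1}n^{O(1)}$. The product gives the least cost for every sum of balances. Taking $\beta=O(n^\gamma)$ proves item 1. $\square$

### 6.3. Lower bounds on the running time

**Theorem 6.3.** *DCMSH with polynomially bounded integer costs is W[1]-hard parameterized by treewidth. If $\Delta=\infty$, it is also W[1]-hard parameterized by pathwidth.*

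*Proof.* We reduce from Multicoloured Clique, which is W[1]-hard [14]. Its input is a graph on $\{1,\dots,L\}$ with colour classes $V_1,\dots,V_h$. It asks for a clique with one vertex in each class.

Take a 0/1 variable for every vertex and for every edge between different classes. Require that exactly one vertex be chosen in each class, and exactly one edge between each pair of classes. For every ordered pair $i\ne j$, require also

$$\sum_{v\in V_i}(L-v)\,x_v+\sum_{uv:\ v\in V_i,\ u\in V_j}v\,x_{uv}=L.$$

This says that the edge chosen between $V_i$ and $V_j$ ends at the vertex chosen in $V_i$. Set $\kappa=h+\binom h2$, and reject at once if there are fewer variables than this.

The solutions are exactly the required cliques. The system has $O(h^2)$ rows and $W=L$, so Theorem 5.5 completes the reduction. $\square$

The two tight bounds start from Subset Sum. Its input consists of $m\ge2$ positive integers and a target $Z$, and we may assume that no integer exceeds $Z$.

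**Lemma 6.4.** *For every $k\ge1$, a Subset Sum instance can be turned into at most $m^k$ systems with parameters $(k,m,W)$, where $W\le2mZ^{1/k}$. The instance is solvable if and only if one of these systems is.*

*Proof.* Write all numbers with $k$ digits in base $R=\lfloor Z^{1/k}\rfloor+1$. Let $a_{ji}$ be the $j$-th digit of the $i$-th integer, and let $Z_j$ be that of $Z$, starting from the least significant digit. A vector $x\in\{0,1\}^m$ is a solution if and only if there are carries $c_1,\dots,c_{k-1}\in\{0,\dots,m-1\}$ such that, with $c_0=c_k=0$,

$$\sum_ia_{ji}x_i=Z_j+Rc_j-c_{j-1}\qquad(1\le j\le k).$$

Enumerate the carries and the cardinality $\kappa$, discarding systems with a negative right-hand side. All entries are at most $mR$. $\square$

**Theorem 6.5.** *Assume SETH. For every $\varepsilon>0$, every constant $c$ and every function $f$, DCMSH cannot be solved in time $f(w)\,n^{(\gamma-\varepsilon)w+c}$ on tree decompositions of width $w$, even with polynomially bounded integer costs. If $\Delta=\infty$, the same holds for path decompositions.*

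*Proof.* Abboud, Bringmann, Hermelin and Shabtay [15] proved the following under SETH: for every $\varepsilon'>0$ there is $\eta>0$ such that Subset Sum cannot be solved in time $O(Z^{1-\varepsilon'}2^{\eta m})$.

Suppose that the algorithm exists. We may assume that $\varepsilon<\gamma$, and that $c$ is large enough to cover the construction time in Theorem 5.5. Fix a constant $k$ so large that

$$\frac{(\gamma-\varepsilon)(k+10)+c}{\gamma k}\le1-\frac{\varepsilon}{2\gamma}.$$

Lemma 6.4 and Theorem 5.5 reduce Subset Sum to at most $m^k$ instances of DCMSH. Each has width at most $k+10$ and at most $m^{O(1)}Z^{1/(\gamma k)}$ vertices. Solving all of them takes time $m^{O(1)}Z^{1-\varepsilon/(2\gamma)}$, which contradicts [15]. $\square$

**Theorem 6.6.** *Assume ETH. DCMSH cannot be solved in time $2^{o(p^2)}n^{O(1)}$ on path decompositions of width $p$, even with polynomially bounded integer costs.*

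*Proof.* Under ETH, 3-SAT cannot be solved in time $2^{o(L)}$, where $L$ is the total number of variables and clauses [16]. The standard reduction to Subset Sum [17] gives $m=O(L)$ and $Z=2^{O(L)}$.

Apply Lemma 6.4 with $k=\lceil\sqrt L\rceil$, and then Theorem 5.5. We obtain $2^{O(\sqrt L\log L)}$ instances, each with $2^{O(\sqrt L)}$ vertices and pathwidth $O(\sqrt L)$. An algorithm with the stated running time would solve all of them in time $2^{o(L)}$. $\square$

### 6.4. A lower bound on linear formulations

The ILP of [2] is strengthened by valid inequalities. Ideally, such inequalities would make its linear relaxation exact for all positive costs. Let $P(G)$ be the convex hull of the vectors $(\theta(e))_{e\in E}$ of all $B$-hierarchies, plus the nonnegative orthant. An *exact formulation* is a polyhedron, in any dimension, that has $P(G)$ as a linear image.

**Theorem 6.7.** *There is $\alpha=\alpha(B,\Delta)>0$ such that, for every $k\ge1$, there are arbitrarily large graphs of treewidth at most $k+8$ for which every exact formulation has at least $n^{\alpha k}$ inequalities.*

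*Proof.* Let $\ell$ be even, and split the vertices of the complete graph $K_{k\ell}$ into $k$ groups of size $\ell$. The vertices of group $j$ contribute $1,2,\dots,2^{\ell-1}$, respectively, to row $j$. Each edge gives a column of $A$, equal to the sum of the contributions of its ends. Set $t_j=2^\ell-1$ and $\kappa=k\ell/2$.

Writing $2^\ell-1$ as a sum of powers of two takes at least $\ell$ terms, with equality only for the binary expansion. The chosen edges supply exactly $k\ell$ terms in total. Hence the solutions of the system are exactly the perfect matchings of $K_{k\ell}$.

Let $G$ be the graph of Theorem 5.5. For fixed $k$ and large $\ell$, it has $n\le2^{2\ell/\gamma}$ vertices. Since the costs are positive, the face of $P(G)$ of cost $K$ is the convex hull of the vectors of the hierarchies of cost $K$. The map $\theta\mapsto(\theta(e_i)-1)_i$ sends this face onto the perfect matching polytope of $K_{k\ell}$.

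Passing to a face or to an affine image needs no additional inequalities. Rothvoss [18] proved that every extended formulation of the perfect matching polytope of $K_L$, for large even $L$, has at least $2^{c_0L}$ inequalities, where $c_0>0$ is an absolute constant. An exact formulation for $G$ therefore has at least $2^{c_0k\ell}\ge n^{c_0\gamma k/2}$ inequalities. $\square$

## 7. Conclusion and future works

For fixed $B\ge3$ and finite $\Delta>B$, the linear number of arc copies in the ILP of [2] can be reduced to $O(n^\gamma)$, and no further. Under SETH, these repetitions limit every exact method: with polynomially bounded integer costs, each unit of treewidth costs asymptotically a factor $n^\gamma$. For spanning trees with the same degree bound, it costs only a constant factor [7].

Three questions remain open. Our hard instances use unequal costs and need not be planar, so the unit-cost and planar cases are not settled. The matching algorithm for treewidth needs polynomially bounded costs, and we do not know whether the exponent $\gamma w$ can be reached for arbitrary ones. Finally, we have not determined the best constant $\alpha$ in Theorem 6.7, for which $\gamma$ is the natural candidate.
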